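# Limiting Programs and Rates of Convergence in Singularly Perturbed Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study a semidefinite program in an $n\times n$ matrix variable whose real data depend polynomially on a parameter $\varepsilon>0$. We assume only that the feasible sets are nonempty and uniformly bounded for small $\varepsilon$. We show that their limit is described by a strictly feasible semidefinite program of order at most $n$, and that it is approached at the rate $O(\varepsilon^{1/q})$ with $q\le 2^{n(n+1)/2+1}$. Our main result is that the quadratic exponent in this bound is essentially correct. For every large $n$ we construct a linear, rank-preserving perturbation whose optimal value for small $\varepsilon>0$ is exactly $\varepsilon^{1/Q}$, with $Q=2^{n^{2-o(1)}}$. Only one constraint coefficient and one right-hand side depend on $\varepsilon$. Thus Sturm's exponent $2^{1-n}$, which governs linear perturbations of the right-hand side, does not extend to perturbations of the constraint coefficients.

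## 1 Introduction

When the constraint coefficients of an optimization problem depend on a small parameter, setting the parameter to zero need not give the limit of the problem. For linear programs this can be caused by a drop in the rank of the constraints [11], [12]. Avrachenkov, Burachik, Filar and Gaitsgory [1] showed that it can also be caused by the loss of the Slater condition at constant rank. For these *pseudo-singular* perturbations they obtained the correct limiting program by adding layers of constraints, one for each power of the parameter. An application to Markov decision processes is given in [2].

Two things must be known before a perturbed problem can be replaced by its limit: whether the limit is a problem of the same kind and size, and how large the resulting error is. For linear programs the error is of the first order, because bounded basic solutions are power series in the parameter [1, Lemma 3.2]. In this paper we address both questions for semidefinite programs (SDP), without any rank or Slater condition.

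Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, with the trace inner product. We consider

$$\max\{\langle C(\varepsilon),X\rangle : X\in\theta(\varepsilon)\}\stackrel{\rm def}{=}F^*(\varepsilon),\tag{1.1}$$

where

$$\theta(\varepsilon)\stackrel{\rm def}{=}\{X\in\mathbb S^n : \mathcal A(\varepsilon)X=b(\varepsilon),\ X\succeq0\}.\tag{1.2}$$

The linear map $\mathcal A(\varepsilon):\mathbb S^n\to\mathbb R^m$, the vector $b(\varepsilon)$ and the matrix $C(\varepsilon)$ are polynomials in $\varepsilon$ with real coefficients. The perturbation is *linear* if their degrees are at most one.

**Definition 1.1** (after [1]) *A matrix $X$ is* limiting optimal *for (1.1)–(1.2) if it belongs to $\lim_{\varepsilon\downarrow0}\theta(\varepsilon)$ and $\langle C(0),X\rangle=\lim_{\varepsilon\downarrow0}F^*(\varepsilon)$.*

Limits of sets are taken in the Hausdorff distance $d_H$. For uniformly bounded nonempty closed sets they agree with the Kuratowski–Painlevé limits used in [1].

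**Definition 1.2** *The* worst-case exponent *$\alpha_n$ is the supremum of all $\alpha$ such that*
$$d_H\Big(\theta(\varepsilon),\lim_{\varepsilon\downarrow0}\theta(\varepsilon)\Big)=O(\varepsilon^\alpha)$$
*for every family (1.2) of order $n$ that is nonempty and uniformly bounded for small $\varepsilon>0$. The implied constant may depend on the family.*

Perturbations of SDP under constraint qualifications are treated in [7]. For singular problems, Sekiguchi and Waki [15] give sufficient conditions for continuity of the optimal value, and Tsuchiya et al. [18] analyze the limits of particular regularizations. The basic quantitative result is Sturm's error bound [17]: if an affine subspace $\mathcal L$ meets the positive semidefinite cone $\mathbb S^n_+$, then on bounded subsets of $\mathbb S^n_+$

$$\operatorname{dist}(X,\mathcal L\cap\mathbb S^n_+)=O\big(\operatorname{dist}(X,\mathcal L)^{2^{1-n}}\big).\tag{1.3}$$

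Together with convexity, (1.3) gives the exponent $2^{1-n}$ when $\mathcal A$ is constant and $b$ is linear in $\varepsilon$. It reflects the fact that each step of facial reduction takes one square root and uses up at least one dimension. Arguments based on algebraic degree, such as the one given for the central path in [3], yield only exponents of the form $2^{-O(n^2)}$. It is natural to suspect that the difference is an artifact of the method, and we know of no earlier family with an exponent below $2^{-O(n)}$.

We show that the difference is real once $\mathcal A$ is perturbed:

$$n^{2-o(1)}\ \le\ \log_2\frac1{\alpha_n}\ \le\ \frac{n(n+1)}2+1 .\tag{1.4}$$

So a perturbed SDP can take almost as many nested square roots as its matrix has entries.

In Section 2 we state the existence of a limiting SDP of order at most $n$, together with the upper bound in (1.4) (Theorem 2.1). The proof is in Section 3. In Section 4 we state the main result (Theorem 4.1), which gives the lower bound, and derive it from an algebraic identity (Proposition 4.1). The identity is constructed in Section 5.

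## 2 A limiting program of the same order

We use the following two assumptions.

**Assumption ($H_0$):** *The sets $\theta(\varepsilon)$ are nonempty and lie in a common bounded set for all sufficiently small $\varepsilon>0$.*

**Assumption ($H_1$):** *The map $\mathcal A(0)$ has rank $m$.*

Only ($H_0$) is needed in this section. The examples of Section 4 will satisfy both.

**Example 2.1** Let $n=2$, with the single constraint $X_{11}+\varepsilon X_{22}=\varepsilon$. Both assumptions hold. The set $\theta(0)$ is the ray $\{\operatorname{diag}(0,x):x\ge0\}$, while the limit of $\theta(\varepsilon)$ is its part with $x\le1$. The maximum of $X_{12}$ over $\theta(\varepsilon)$ is $\sqrt\varepsilon/2$, so convergence is slower than for linear programs.

Now put $X=GYG^T$ with $G=\operatorname{diag}(\sqrt\varepsilon,1)/\sqrt2$. The constraint becomes $\operatorname{tr}Y=2$, which is strictly feasible and independent of $\varepsilon$. The correct limit is obtained by setting $\varepsilon=0$ in $G$.

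Such a change of variables always exists. Write $\nu=n(n+1)/2$.

**Theorem 2.1** *Let Assumption ($H_0$) be satisfied. Then there are $k\le n$, a matrix $G_0\in\mathbb R^{n\times k}$, a subspace $V_0\subset\mathbb S^k$ and a positive integer $q\le2^{\nu+1}$ with the following properties. The set*
$$K_0=\{Y\in I+V_0 : Y\succeq0\}$$
*contains $I$ and is contained in $\{Y : Y\preceq nI\}$. Moreover,*
$$d_H(\theta(\varepsilon),\theta_*)=O(\varepsilon^{1/q}),\qquad \theta_*\stackrel{\rm def}{=}\{G_0YG_0^T : Y\in K_0\}.\tag{2.1}$$
*Consequently $F^*(\varepsilon)=F_*+O(\varepsilon^{1/q})$, where*
$$F_*=\max\{\langle G_0^TC(0)G_0,Y\rangle : Y\in K_0\},\tag{2.2}$$
*and $G_0YG_0^T$ is limiting optimal for every optimal solution $Y$ of (2.2).*

**Remark 2.1** The last two assertions follow from (2.1), since the sets are uniformly bounded and $C(\varepsilon)=C(0)+O(\varepsilon)$. The bound on $q$ depends neither on $m$ nor on the degree of the perturbation.

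**Remark 2.2** The proof combines known tools. Rescaling a semidefinite representation before passing to a limit is the idea behind the semicontinuity of positive semidefinite rank [8], [10]. Regularized analytic centers are studied in [16], and the passage from algebraic degree to a rate is as in [3].

## 3 Proof of Theorem 2.1

We use standard facts on semialgebraic functions and Puiseux series, for which see [4].

**Lemma 3.1** *Under ($H_0$), there are $q_0\le2^\nu$ and a convergent matrix power series $\hat X$ in $\varepsilon^{1/q_0}$ such that, for small $\varepsilon>0$,*
$$\hat X\in\theta(\varepsilon),\qquad X\preceq n\hat X\quad\forall X\in\theta(\varepsilon).\tag{3.1}$$

**Proof.** For small $\varepsilon>0$, the equations in (1.2) define an affine space $X_0+L$. The point $X_0$ and bases of $L$ and $L^\perp$ can be chosen rational in $\varepsilon$. By ($H_0$), $L\cap\mathbb S^n_+=\{0\}$. Hence, for $s>0$, the set
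$$\Omega_s=(X_0+sI+L)\cap\mathbb S^n_+$$
is compact. It contains $\theta(\varepsilon)+sI$, and so it contains a positive definite matrix.

Let $W_s$ maximize $\log\det$ over $\Omega_s$. Then $W_s^{-1}\in L^\perp$. Every $W\in\Omega_s$ therefore satisfies $\langle W_s^{-1},W\rangle=n$, which implies $W\preceq nW_s$.

The matrix $W_s$ is semialgebraic in $(\varepsilon,s)$. It stays bounded as $s\downarrow0$, because $W_s+(1-s)I\in\Omega_1$. Thus $\hat X=\lim_{s\downarrow0}W_s$ exists, is semialgebraic in $\varepsilon$, and satisfies (3.1).

The pair $(W,T)=(W_s,W_s^{-1})$ solves
$$WT+TW=2I,\qquad W\in X_0+sI+L,\quad T\in L^\perp.\tag{3.2}$$
In the chosen bases, these are $\nu$ equations of degree at most two in $\nu$ unknowns over $\mathbb R(\varepsilon,s)$. The solution is nonsingular. Indeed, in an orthonormal basis where $W_s=\operatorname{diag}(w_i)$, the linearized equations give $\Delta T_{ij}=-\Delta W_{ij}/(w_iw_j)$. The relation $\langle\Delta W,\Delta T\rangle=0$ then forces $\Delta W=\Delta T=0$.

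Regard this solution as a point over the real closure of $\mathbb R(\varepsilon,s)$, ordered so that $s>0$ is smaller than every power of the positive infinitesimal $\varepsilon$. Its conjugates are also nonsingular solutions of (3.2), so by Bézout's theorem there are at most $2^\nu$ of them. Hence, for every real linear functional $\ell$, the element $\ell(W_s)$ is a root of a nonzero polynomial $P(\varepsilon,s,z)$ of degree at most $2^\nu$ in $z$. We may assume that $s$ does not divide $P$. Letting $s\downarrow0$ shows that $\ell(\hat X)$ has degree at most $2^\nu$ over $\mathbb R(\varepsilon)$.

By the primitive element theorem, $\ell$ can be chosen so that all entries of $\hat X$ lie in $\mathbb R(\varepsilon)(\ell(\hat X))$. By Puiseux's theorem they are convergent Laurent series in $\varepsilon^{1/q_0}$ for some $q_0\le2^\nu$. Assumption ($H_0$) excludes negative powers. $\square$

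**Proof of Theorem 2.1.** Put $q=2q_0$ and $t=\varepsilon^{1/q}$. Symmetric Gaussian elimination gives $\hat X=\sum_{i=1}^k\beta_ig_ig_i^T$, with linearly independent vectors $g_i$ and with $\beta_i>0$ for small $\varepsilon$. All these are convergent Laurent series in $t^2$, so the $\sqrt{\beta_i}$ are convergent Laurent series in $t$. Therefore $\hat X=G(t)G(t)^T$, where $G(t)$ has full column rank $k$ for small $t>0$. Being bounded, $G(t)$ is analytic at $0$. Put $G_0=G(0)$.

For small $t>0$ let
$$V_t=\{Y\in\mathbb S^k : \mathcal A(\varepsilon)(G(t)YG(t)^T)=0\},\qquad K_t=(I+V_t)\cap\mathbb S^k_+ .$$
By (3.1), the range of each feasible matrix lies in that of $G(t)$, and
$$\theta(\varepsilon)=G(t)K_tG(t)^T,\qquad K_t\subset\{Y: Y\preceq nI\}.\tag{3.3}$$
The orthogonal projector $\Pi_t$ onto $V_t$ is a bounded convergent Laurent series in $t$. Hence $\Pi_t=\Pi_0+O(t)$, where $\Pi_0$ is the orthogonal projector onto a subspace $V_0$.

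Let $I+Z\in K_0$. Then $\Pi_tZ$ differs from $Z$ by at most $\beta=ct\|Z\|$ in operator norm, where $c$ is a constant. It follows that
$$I+(1+\beta)^{-1}\Pi_tZ\in K_t .$$
These points converge to $I+Z$, so $I+Z\preceq nI$ by (3.3). In particular $K_0$ is bounded, and each of its points is within $O(t)$ of $K_t$, uniformly. Exchanging the roles of $0$ and $t$ gives $d_H(K_t,K_0)=O(t)$. Now (2.1) follows from (3.3) and $G(t)=G_0+O(t)$. $\square$

## 4 Slowly converging pseudo-singular perturbations

We now come to the main result.

**Theorem 4.1** *There is a constant $c$ such that, for every sufficiently large $n$, there is an integer $Q$ with*
$$\log_2Q\ \ge\ n^2\,2^{-c\sqrt{\log n}}$$
*for which the following hold.*

*(i) There is a linear perturbation (1.2) of order $n$, satisfying ($H_0$) and ($H_1$), such that for all small $\varepsilon>0$*
$$X_{11}=\varepsilon^{1/Q}\qquad\forall X\in\theta(\varepsilon).$$
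*The parameter occurs in only two constraints. They are $t_1=\varepsilon$ and $t_2-\varepsilon t_1=0$, where $t_1,t_2$ are entries of $X$.*

*(ii) There is a linear perturbation (1.2) of order $n$, satisfying ($H_0$) and ($H_1$), such that for all small $\varepsilon>0$ the set $\theta(\varepsilon)$ contains a positive definite matrix and*
$$|X_{11}-\varepsilon^{1/Q}|\le\varepsilon\qquad\forall X\in\theta(\varepsilon).$$

In both cases $X_{11}=0$ on the limit set, so $\alpha_n\le1/Q$. Together with Theorem 2.1, this proves (1.4).

**Remark 4.1** Take the objective $X_{11}$ in (i). Then $F^*(\varepsilon)=\varepsilon^{1/Q}$. For large $n$ we have $Q>2^{n-1}$, so (1.3) implies that $\theta(0)$ contains points with $X_{11}>0$. The optimal value therefore jumps at $0$ although the rank is constant: the perturbation is pseudo-singular. With the objective $-X_{11}$, the optimal value is continuous at $0$ and equals $-\varepsilon^{1/Q}$.

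**Remark 4.2** Part (ii) satisfies the semidefinite counterparts of all the hypotheses under which constraint augmentation succeeds in [1, Theorem 5.3 and Proposition 5.2]. Nevertheless, no feasible solution is a power series in $\varepsilon^{1/q}$ unless $Q$ divides $q$. A scheme that matches the coefficients of such a series one layer at a time therefore passes through at least $Q$ layers before the perturbation first appears.

The programs will be read off from identities in two variables. The viewpoint is related to Scheiderer's use of sums of squares in tensor products [14].

Let $\mathcal P$ be the ring of finite real linear combinations of the powers $\varepsilon^a$, $a\in\mathbb Q$. The *valuation* $\operatorname{val}x$ is the least exponent occurring in $x$, with $\operatorname{val}0=\infty$. For $x\in\mathcal P$, let $x'$ be the same expression in a second variable $\eta$, and put $\delta x=x'-x$. These operations act on matrices entrywise.

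**Example 4.1** For $v=\varepsilon^{1/2}$ we have
$$-\delta v=\frac1{2v}(\delta v)^2-\frac1{2v}(\eta-\varepsilon).$$
Fix $\varepsilon>0$. Let $\Phi$ be a linear functional on the span of $1,\eta^{1/2},\eta$, with $\Phi(1)=1$ and $\Phi(\eta)=\varepsilon$. Suppose that $\Phi$ is nonnegative on the squares $(\alpha+\beta\eta^{1/2})^2$, which is a semidefinite constraint of order two. Applying $\Phi$ to the identity gives $\Phi(v')\le\varepsilon^{1/2}$.

We need an identity of this kind for a much higher root. Let $p_1<\dots<p_N$ be the first $N\ge2$ odd primes, and put
$$Q=p_1\cdots p_N,\qquad v=\varepsilon^{1/Q}.$$
Let $r$ be the least integer with $2^r>p_N$. Then $Q>2^N$, and $N<2^r=O(N\log N)$ by Chebyshev's estimate. From now on the constants in $O(\cdot)$ are absolute, while the meaning of "small $\varepsilon$" may depend on $N$.

**Proposition 4.1** *For each choice of sign there is an identity*
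$$\pm\delta v=\langle S_\pm,R_\pm'\rangle+\sum_{l\in J_\pm}x_l\,y_l'\,(\eta^{m_l}-\varepsilon^{m_l})\tag{4.1}$$
*with the following properties.*

*(a) $S_\pm$ and $R_\pm$ are symmetric matrices over $\mathcal P$ of order at most $\sqrt N\,2^{O(\sqrt{\log N})}$. They are positive semidefinite for small $\varepsilon>0$.*

*(b) $|J_\pm|=O(Nr^4)$, $x_l,y_l\in\mathcal P$, and $m_l\in\{1,2,4,\dots\}$.*

*(c) The entries of $R_\pm$ have positive valuation, and $\operatorname{val}y_l\ge0$.*

*(d) The $m_l$ and all exponents in $S_\pm$ and $x_l$ are bounded in absolute value by an integer $D=O(2^r)$.*

The proposition is proved in Section 5.

**Proof of Theorem 4.1.** Take $J_+$ and $J_-$ disjoint. Put $K=2D+4$, and let $k$ be the least integer with $k^2\ge|J_+|+|J_-|+K$. By (c), after moving constant factors from $y_l$ to $x_l$, we may assume that $|y_l|\le1/(2k)$ for small $\varepsilon$.

Let $E$ be the real span of the following functions of $\eta$: the constant $1$, the function $v'$, the entries of $R'_\pm$, and all $y_l'$ and $\eta^{m_l}y'_l$. The unknowns are a linear functional $\Phi$ on $E$ with $\Phi(1)=1$, and real numbers $t_1,\dots,t_K$. Put $\rho=0$ in case (i) and $\rho=t_K$ in case (ii).

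For each power of two $m\le D$, form $k\times k$ matrices $U_m,W_m$ whose corresponding entries list the pairs
$$\big(\Phi(y_l'),\ \Phi(\eta^my_l')\big)\qquad\text{with } m_l=m .$$
For $m=1$, list also the pairs $(t_i,t_{i+1})$, $i<K$. The remaining entries are zero. Let $X$ be block diagonal, with the blocks
$$\Phi(v'),\qquad \Phi(R'_\pm)+\rho I,\qquad 1-\Phi(v')-\operatorname{tr}\Phi(R_+')-\operatorname{tr}\Phi(R_-'),\tag{4.2}$$
followed by the blocks
$$\begin{bmatrix}I&t_mI&U_m\\ t_mI&(t_{2m}+\rho)I&W_m\\ U_m^T&W_m^T&I\end{bmatrix}.\tag{4.3}$$

As $(\Phi,t)$ varies, $X$ ranges over an affine subspace that does not depend on $\varepsilon$. Describe it by independent linear equations. Each $t_i$ is an entry of $X$. Add the equations
$$t_1=\varepsilon,\qquad t_{i+1}-\varepsilon t_i=0,\tag{4.4}$$
with $i=1$ in case (i) and with $i=1,\dots,K-1$ in case (ii). This defines $\theta(\varepsilon)$. The $t_i$ vary freely on the affine subspace, so all the equations are independent at $\varepsilon=0$. Thus ($H_1$) holds.

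If $t_m=\varepsilon^m$ and $t_{2m}=\varepsilon^{2m}$, then (4.3) is congruent to
$$\begin{bmatrix}I&0&U_m\\ 0&\rho I&W_m-\varepsilon^mU_m\\ U_m^T&(W_m-\varepsilon^mU_m)^T&I\end{bmatrix}.\tag{4.5}$$
When this matrix is positive semidefinite, each entry of $W_m-\varepsilon^mU_m$ has absolute value at most $\sqrt\rho$.

Let $X\in\theta(\varepsilon)$. Then $t_i=\varepsilon^i$ for all $i$. In case (ii) this follows from (4.4), and in case (i) from (4.5) with $m=1$. Hence (4.5) applies to every $m$, and
$$|\Phi(\eta^{m_l}y_l')-\varepsilon^{m_l}\Phi(y'_l)|\le\sqrt\rho\qquad\forall l .$$
For fixed $\varepsilon$, the identity (4.1) is a linear relation in $E$. Applying $\Phi$ to it, and using $S_\pm\succeq0$ and (4.2), we obtain
$$\pm(X_{11}-\varepsilon^{1/Q})\ \ge\ -\rho\operatorname{tr}S_\pm-\sqrt\rho\sum_{l\in J_\pm}|x_l| .$$
In case (i) the right-hand side is zero. In case (ii) we have $\sqrt\rho=\varepsilon^{D+2}$, so by (d) it is at least $-\varepsilon$ for small $\varepsilon$. This gives the assertions about $X_{11}$.

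The traces of the blocks (4.2) and (4.3) have a bounded sum, so the feasible sets are uniformly bounded. To see that they are nonempty, let $\Phi$ be evaluation at $\eta=\varepsilon$, and let $t_i=\varepsilon^i$. For small $\varepsilon$ we have $W_m=\varepsilon^mU_m$ and $\|U_m\|\le1/2$. By (a), (c) and (4.5), all blocks are positive semidefinite, and in case (ii) they are positive definite. In particular, ($H_0$) holds.

There are $O(r)$ blocks (4.3), each of order $3k=O(\sqrt N\,r^2)$. So $X$ has order at most $\sqrt N\,2^{O(\sqrt{\log N})}$. Given a large $n$, choose $N=\lceil n^22^{-c\sqrt{\log n}}\rceil$ with $c$ large enough that this order is at most $n$. Pad $X$ with a fixed identity block. Since $\log_2Q>N$, the proof is complete. $\square$

## 5 Proof of Proposition 4.1

A single root $\varepsilon^{1/p_j}$ is certified by a few squares (Lemma 5.2). Giving each prime its own squares would require order at least $N$. Instead we let all the primes share the same few squares, at different powers of $\varepsilon$ (Lemma 5.3). This produces $N^{1+o(1)}$ correction terms, which fit into a matrix of order $N^{1/2+o(1)}$ (Lemma 5.4).

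Put $\chi=\eta/\varepsilon$ and $d_a=\chi^a-1$ for $a\in\mathbb Q$, so that
$$\delta(\varepsilon^a)=\varepsilon^ad_a .\tag{5.1}$$

**Definition 5.1** *A* product *is an expression $\tau=xy'$ with $x,y\in\mathcal P$. Its valuation is $\operatorname{val}x+\operatorname{val}y$. A* shift *is an expression $\tau d_m$ with $\tau$ a product and $m\in\mathbb Z$. We write $f\equiv g$* at cost $s$ *if $f-g$ is a sum of at most $s$ shifts.*

A product counts as one, however many terms $x$ and $y$ have. Products are closed under multiplication, and $\chi^a$ is a product of valuation zero. Costs are computed by two rules. Replacing $\tau\chi^a$ by $\tau\chi^{a+m}$, $m\in\mathbb Z$, costs one. Multiplying a congruence by a sum of $k$ products multiplies its cost by at most $k$.

The first lemma is the bisection identity behind second-order cone representations of rational powers (compare [6]).

**Lemma 5.1** *For every integer $0\le k\le2^r$ there are $c_i\ge0$ and even integers $0\le k_i\le 2^r$ such that*
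$$\frac k{2^r}(w^{2^r}-1)-(w^k-1)=\sum_{i=0}^{r-1}c_iw^{k_i}(w^{2^i}-1)^2 .\tag{5.2}$$

**Proof.** Interpolate the function $m\mapsto w^m$ linearly between consecutive multiples of $2^i$, and let $\ell_i$ be the value at $k$. The left-hand side of (5.2) is $\ell_r-\ell_0$. Choose a multiple $k_i$ of $2^{i+1}$ with $k\in[k_i,k_i+2^{i+1}]\subset[0,2^r]$. Then
$$\ell_{i+1}-\ell_i=\tfrac12\big(1-2^{-i}|k-k_i-2^i|\big)\,w^{k_i}(w^{2^i}-1)^2 .$$
Summing over $i$ gives (5.2). $\square$

For an odd prime $p<2^r$, put $\Gamma_p=\frac1p\mathbb Z$. A *$p$-term* is an expression $c\,\varepsilon^ed_a$ with $c\in\mathbb R$, $e,a\in\Gamma_p$, $0\le e<4$ and $0\le a<1$.

**Lemma 5.2** *For $0\le i<r$, let $a_i$ be the fractional part of $2^i/p$, and put $\kappa_i=\varepsilon^{2+2a_i}$.*

*(i) For every $b\in\Gamma_p$ there are real multiples $\tau_i,\bar\tau_i$ of powers of $\chi$ such that, at cost $O(r)$,*
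$$d_b\equiv\sum_{i<r}(\tau_i+\bar\tau_i)\,d_{a_i}^2 .$$

*(ii) There are $H=2r^2+r$ expressions $P_1,\dots,P_H$, each a sum of two $p$-terms, such that, at cost $O(r^2)$,*
$$\sum_{h=1}^HP_h^2\equiv-\sum_{i<r}\kappa_i(2-\kappa_i)\,d_{a_i}^2 .$$

**Proof.** (i) Take $w=\chi^{1/p}$, so that $w^p\equiv1$ and $w^{2^i}-1\equiv d_{a_i}$. With $k=p$, (5.2) expresses $w^{2^r}-1$ through the $d_{a_i}^2$. Substitute this in (5.2) for the integer $0\le k<p$ with $k/p-b\in\mathbb Z$.

(ii) Let $e,f\in\Gamma_p$. Since $p$ is odd, there are $g,\bar f\in\Gamma_p\cap[0,1)$ such that $2^rg-(e-f)$ and $2\bar f-f$ are integers. Apply (5.2) with $w=\chi^g$ and $k=p$, and multiply by $(2^r/p)\chi^{2\bar f}$. Since $w^p\equiv1$ and the $k_i$ are even, $\chi^e-\chi^f$ is congruent, at cost $O(r)$, to a sum of $r$ squares of expressions
$$c(\chi^a-\chi^b)=c\,d_a-c\,d_b,\qquad a,b\in\Gamma_p\cap[0,1).$$
Now $-d_a^2=(\chi^a-\chi^{2a})+(\chi^a-1)$. Hence $-\sum_id_{a_i}^2$ is congruent to a sum of $2r^2$ such squares. Add the $r$ squares of $d_{a_i}-\kappa_id_{a_i}$. $\square$

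The next lemma is the central step. A sum of $N$ terms belonging to different primes is changed, by terms of higher valuation, into a sum of only three products.

**Lemma 5.3** *Let $f_j$ be a $p_j$-term for $j=1,\dots,N$. There are $g_1,\dots,g_N$ such that, for every $j$:*

*(i) $g_j\equiv\varepsilon^{14j}f_j+\tau d_b+\bar\tau d_{\bar b}$ at cost one, where $b,\bar b\in\Gamma_{p_j}$ and $\tau,\bar\tau$ are products of valuation at least $14j+6$;*

*(ii) $g_j+\dots+g_N$ is equal to a sum of three products, each of valuation at least $14j-1$.*

**Proof.** Write $f_j=c_j\varepsilon^{e_j}d_{a_j}$, and put
$$y_j=c_j\varepsilon^{7j+e_j-a_j},\qquad z_j=\varepsilon^{7j+a_j}.$$
Thus $\operatorname{val}y_j\ge7j-1$ and $\operatorname{val}z_j\ge7j$. Use the subscripts $\ge j$ and $>j$ for sums over the corresponding indices, and define
$$g_j=y_{\ge j}\,\delta z_j-(\delta y_j)\,z'_{>j}.$$
By (5.1),
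$$g_j=y_jz_j\,d_{7j+a_j}+y_{>j}z_j\,d_{7j+a_j}-y_jz'_{>j}\,d_{7j+e_j-a_j}.$$
The first term is congruent to $\varepsilon^{14j}f_j$ at cost one. The products $y_{>j}z_j$ and $y_jz'_{>j}$ have valuation at least $14j+6$. This proves (i).

For (ii), let $i$ and $l$ range over $\{j,\dots,N\}$. Then
$$g_j+\dots+g_N=\sum_{i\ge l}y_i(z_l'-z_l)-\sum_{i<l}(y_i'-y_i)z_l'
=y_{\ge j}\,z'_{\ge j}-\sum_{i\ge l}y_iz_l-\Big(\sum_{i<l}y_iz_l\Big)' .$$
On the right, the second term depends only on $\varepsilon$ and the third only on $\eta$. So all three terms are products, and each has valuation at least $14j-1$. $\square$

The last lemma uses Behrend's sets [5] in the manner of Ruzsa and Szemerédi [13]. Such sets serve a similar purpose in fast matrix multiplication [9].

**Lemma 5.4** *Let $s\ge2$, and let $u_g,\lambda_g,\mu_g\in\mathcal P$ for $g=1,\dots,s$, where all $\lambda_g$ and $\mu_g$ have positive valuation. There are symmetric matrices $S,R$ over $\mathcal P$, of order at most $\sqrt s\,2^{O(\sqrt{\log s})}$ and positive semidefinite for small $\varepsilon>0$, such that*
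$$\langle S,R'\rangle=\sum_{g=1}^s2(1+\lambda_g\mu_g')(\delta u_g)^2 .\tag{5.3}$$

**Proof.** For every large integer $B$ there is a set $\Sigma\subset\{0,\dots,B-1\}$ of size at least $B\,2^{-O(\sqrt{\log B})}$ in which
$$\sigma_1+\sigma_2+\sigma_3=3\sigma_4\quad\Rightarrow\quad\sigma_1=\sigma_2=\sigma_3=\sigma_4 .\tag{5.4}$$
To recall the construction, put $k=\lceil\sqrt{\log B}\,\rceil$ and $\beta=\lfloor B^{1/k}/3\rfloor$. Consider the integers with $k$ digits in base $3\beta$, all digits being less than $\beta$. Keep those whose digit vectors have the most frequent Euclidean norm. At least $\beta^{k-2}/k$ remain. There are no carries in (5.4), and a point of a sphere is the mean of three points of that sphere only if all four coincide.

Choose $B\le\sqrt s\,2^{O(\sqrt{\log s})}$ with $B|\Sigma|\ge s$. Assign to the indices $g$ distinct pairs $(x,\sigma)\in\{0,\dots,B-1\}\times\Sigma$. Define four matrices of order $4B$ by
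$$Z_1[x,x+\sigma]=u_g,\quad M[x+\sigma,x+2\sigma]=\mu_g,\quad Z_2[x+3\sigma,x+2\sigma]=u_g,\quad L[x,x+3\sigma]=\lambda_g ,$$
with all other entries zero. In each matrix, distinct pairs give distinct positions. Put
$$Z=\begin{bmatrix}Z_1&0\\0&Z_2\end{bmatrix},\qquad \hat L=\begin{bmatrix}I&L\\L^T&I\end{bmatrix},\qquad \hat M=\begin{bmatrix}I&M\\M^T&I\end{bmatrix},$$
$$S=\begin{bmatrix}-Z^T\\ I\end{bmatrix}\hat L\begin{bmatrix}-Z& I\end{bmatrix},\qquad R=\begin{bmatrix}I\\ Z\end{bmatrix}\hat M\begin{bmatrix}I& Z^T\end{bmatrix}.$$
As $\varepsilon\downarrow0$, both $\hat L$ and $\hat M$ tend to the identity. Hence $S,R\succeq0$ for small $\varepsilon$. Also $\langle S,R'\rangle=\operatorname{tr}(\hat L\,\delta Z\,\hat M'\,\delta Z^T)$, which equals
$$2\sum_g(\delta u_g)^2+2\sum_{i_1,i_2,i_3,i_4}L[i_1,i_4]\;\delta Z_1[i_1,i_2]\;M'[i_2,i_3]\;\delta Z_2[i_4,i_3].$$
In a nonzero term of the last sum, the differences $i_2-i_1$, $i_3-i_2$, $i_4-i_3$ lie in $\Sigma$, and their sum lies in $3\Sigma$. By (5.4), the four factors belong to the same $g$. This gives (5.3). $\square$

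**Proof of Proposition 4.1.** Let $a_{ji}$, $\kappa_{ji}$ and $P_{jh}$ be given by Lemma 5.2 for $p=p_j$. Call $\tau d_b$ a *$j$-error* if $b\in\Gamma_{p_j}$ and $\tau$ is a product of valuation at least $28j+6$.

*Step 1: the shared squares.* Fix $h$. Apply Lemma 5.3 to the first summands of $P_{1h},\dots,P_{Nh}$, apply it again to the second summands, and add the results. We obtain $T_{1h},\dots,T_{Nh}$ with
$$T_{jh}\equiv\varepsilon^{14j}P_{jh}+E_{jh}$$
at cost two. Here $E_{jh}$ is a sum of four terms $\tau d_b$ with $b\in\Gamma_{p_j}$ and $\operatorname{val}\tau\ge14j+6$. The tail $T_{>j,h}$ is a sum of six products of valuation at least $14j+13$. The full sum $T_h=\sum_jT_{jh}$ is also a sum of six products.

We have $T_h^2=\sum_jT_{jh}(T_{jh}+2T_{>j,h})$. At cost $O(1)$, the $j$-th summand is congruent to
$$\varepsilon^{28j}P_{jh}^2+E_{jh}\big(2\varepsilon^{14j}P_{jh}+E_{jh}\big)+2\big(\varepsilon^{14j}P_{jh}+E_{jh}\big)T_{>j,h}.$$
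In each of the last two terms, keep the $d_b$ in the first factor and expand the second factor into products. This gives $O(1)$ $j$-errors. Summing over $h$ and using Lemma 5.2(ii), we get, at cost $O(Nr^2)$,
$$\sum_{h=1}^HT_h^2\equiv-\sum_{j,i}\varepsilon^{28j}\kappa_{ji}(2-\kappa_{ji})\,d_{a_{ji}}^2+\sum_jE_j,\tag{5.5}$$
where $E_j$ is a sum of $O(r^2)$ $j$-errors.

*Step 2: the root.* By the Chinese remainder theorem, there are $b_j\in\Gamma_{p_j}\cap[0,1)$ such that $1/Q-\sum_jb_j$ is an integer. Put $e=28N+6$. By (5.1) and telescoping, at cost one,
$$\pm\varepsilon^e\,\delta v\equiv\pm\sum_j\varepsilon^{e+1/Q}\chi^{b_1+\dots+b_{j-1}}\,d_{b_j}.\tag{5.6}$$
The $j$-th summand is a $j$-error.

*Step 3: absorbing the errors.* Subtract (5.5) from (5.6), and apply Lemma 5.2(i) to every error. At total cost $O(Nr^3)$ we obtain
$$\pm\varepsilon^e\,\delta v-\sum_hT_h^2\equiv\sum_{j,i}\varepsilon^{28j}\kappa_{ji}\,d_{a_{ji}}^2\Big(2+\sum_{l=1}^{k}\tau_{jil}\Big),\tag{5.7}$$
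where $k=O(r^2)$ and the $\tau_{jil}$ are products, possibly zero. For given $j,i$, one of them is $-\kappa_{ji}$. The others come from $j$-errors, after division by $\varepsilon^{28j}\kappa_{ji}$. Since $2\le\operatorname{val}\kappa_{ji}<4$, every $\tau_{jil}$ has valuation at least $2$.

Put $u_{ji}=\varepsilon^{14j+1+a_{ji}}/\sqrt k$. By (5.1), $k(\delta u_{ji})^2\equiv\varepsilon^{28j}\kappa_{ji}d_{a_{ji}}^2$. So the right-hand side of (5.7) is congruent to
$$\sum_{j,i,l}2\Big(1+\frac k2\,\tau_{jil}\Big)(\delta u_{ji})^2 .\tag{5.8}$$
If $\frac k2\tau_{jil}=xy'\ne0$, choose $m\in\mathbb Z$ with $0<m+\operatorname{val}y\le1$. Replace $xy'$ by $\chi^mxy'=\lambda\mu'$, where $\lambda=\varepsilon^{-m}x$ and $\mu=\varepsilon^my$. Both $\lambda$ and $\mu$ have positive valuation. The passage to (5.8) and these replacements cost $O(1)$ for each of the $O(Nr^3)$ summands.

Lemma 5.4 now writes the resulting sum as $\langle S_0,R_0'\rangle$, with matrices of order at most $\sqrt N\,2^{O(\sqrt{\log N})}$. Each $T_h$ equals $\xi_h^T\zeta_h'$ for some $\xi_h,\zeta_h\in\mathcal P^6$, so
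$$T_h^2=\langle\xi_h\xi_h^T,(\zeta_h\zeta_h^T)'\rangle .$$
Appending these $H=O(r^2)$ blocks to $S_0$ and $R_0$ gives matrices $S,R$ that satisfy (a), with
$$\pm\varepsilon^e\,\delta v\equiv\langle S,R'\rangle\quad\text{at cost }O(Nr^3).\tag{5.9}$$

*Step 4: normalization.* The exponents introduced in Lemmas 5.2 and 5.3 and in Step 2 are $O(2^r)$, and the later steps add together a bounded number of them. So all exponents in $S$, in $R$ and in the shifts are $O(2^r)$ in absolute value. Since $d_m=\varepsilon^{-m}(\eta^m-\varepsilon^m)$ and $d_{-m}=-\chi^{-m}d_m$, every nonzero shift has the form $xy'(\eta^m-\varepsilon^m)$ with $m>0$.

Multiply (5.9) by $\eta^f$, where $f=O(2^r)$ is a positive integer so large that the entries of $\varepsilon^fR$ and all the elements $\varepsilon^fy$ have positive valuation. On the left-hand side, replace $\eta^f$ by $\varepsilon^f$. This adds two shifts, with $y=v$ and $y=1$. Dividing by $\varepsilon^{e+f}$ gives an identity of the form (4.1) that satisfies (c).

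Finally, split each shift according to the binary expansion of $m$, using
$$\eta^{m_1+m_2}-\varepsilon^{m_1+m_2}=\eta^{m_1}(\eta^{m_2}-\varepsilon^{m_2})+\varepsilon^{m_2}(\eta^{m_1}-\varepsilon^{m_1}).$$
This multiplies the number of shifts by $O(r)$, preserves (c), and keeps all exponents $O(2^r)$. Hence (a)–(d) hold. $\square$

**Remark 5.1** The two perturbed constraints in Theorem 4.1(i) are equivalent to $t_1=\varepsilon$, $t_2=\varepsilon^2$. Thus, under ($H_0$) and with $\mathcal A$ constant, moving the right-hand side along a line always gives an exponent of at least $2^{1-n}$. Moving it along a parabola can give $2^{-n^{2-o(1)}}$.

**Remark 5.2** Our two bounds on $\log_2(1/\alpha_n)$ differ by a factor $2^{O(\sqrt{\log n})}$, most of which comes from Lemma 5.4. We do not know whether $\log_2(1/\alpha_n)=\Theta(n^2)$. Also, Theorem 2.1 establishes the existence of the limiting program (2.2), and we make no claim that its data can be computed in polynomial time.
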